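# Recursive Entropic Risk Optimization in Linear MDPs: A Three-Halves Law for Reward-Free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted MDPs with $d$-dimensional linear features and a generative model, under the recursive entropic risk measure (ERM) with parameter $\beta\ne0$. Let $\gamma$ be the discount factor and $b=|\beta|/(1-\gamma)$. In tabular MDPs the sample complexity grows as $e^b$ for both signs of $\beta$, and uniform sampling attains this growth. We show that with features the exponent depends on how the data are collected. Adaptive sampling for a known reward still costs $e^b$, whereas non-adaptive sampling costs $e^{2b}$. Our main result concerns rewards that are revealed after sampling. A risk-averse agent then needs $d^2e^{3b/2}/(\beta^2\varepsilon^2)$ samples, and this many suffice up to logarithms and a factor $(1-\gamma)^{-2}$. A risk-seeking agent keeps the exponent one as $\gamma\to1$. All bounds cover value and policy learning and are independent of the numbers of states and actions. The powers $1$, $3/2$ and $2$ also govern general risk-averse recursive criteria, including CVaR.

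## 1 Introduction

Risk-sensitive reinforcement learning (RL) is meant for problems in which an unlikely outcome can decide whether a policy is acceptable. The recursive ERM models this by applying an exponential certainty equivalent at each step, and it retains a Bellman equation. The statistical price is that transitions of probability $e^{-b}$ can affect the optimal decision, where $b=|\beta|/(1-\gamma)$.

Mortensen and Talebi [1] quantified this price for tabular MDPs with a generative model. Their upper bounds grow as $e^{2b}$ and their lower bounds as $e^b$. Bahrami, Mortensen and Talebi [2] then showed that $e^b$ is correct. The tabular picture is therefore simple: the sign of $\beta$ does not affect the exponent, and the data can be collected uniformly, without looking at the reward. Function approximation was left open in [1].

With function approximation, the learner must infer that an event is rare at one state-action pair from samples taken at other pairs. The event may be common at those pairs, and its noise then hides the small probability of interest. Which events count as disasters depends on the reward. This raises two questions. Does the rate $e^b$ survive generalization? Can one dataset still serve objectives that are chosen later?

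### 1.1 Main Contributions and Paper Organization

We answer both questions for linear MDPs. Write $H=1/(1-\gamma)$ and $\Lambda=\log\frac{dHe^b}{|\beta|\varepsilon\delta}$.

| Protocol | Upper bound | Lower bound | Exponent |
|---|---|---|---|
| **Reward-free, $\beta>0$** | $H^2\Lambda\, e^{3b/2}$ | $e^{3b/2}$ | **3/2** |
| Reward-free, $\beta<0$ | $d^3e^{4\lvert\beta\rvert}H^2\Lambda\, e^{b}$ | $e^b$ | 1 |
| Known reward, either sign | $H^3\Lambda^2e^b$ | $e^b$ | 1 |
| Non-adaptive, either sign | $H^2\Lambda\, e^{2b}$ | $e^{2b}$ | 2 |

*Table 1. Sample complexity of value and policy learning, in units of $d^2/(\beta^2\varepsilon^2)$ and up to universal constants (Theorems 1–4).*

The first row is the main result. Under risk aversion, reward-free learning is exponentially harder than learning with a known reward, yet exponentially easier than non-adaptive learning. The bounds match in $d$, $\varepsilon$ and the exponent, up to logarithms. The second row shows that the two risk attitudes have different exponents.

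The main tool is an estimator for low-rank kernels (Proposition 1). Given any finite family of functions with values in $[p,1]$, it estimates all their expectations, at all state-action pairs, to small *relative* error. Its cost scales as $p^{-3/2}$ and is logarithmic in the size of the family.

Sections 2 and 3 cover related work and background. Section 4 describes the algorithm, Section 5 states its guarantees, and Section 6 proves them. Section 7 gives the lower bounds, Section 8 treats other risk measures, and Section 9 concludes. The remaining proofs are in the appendix.

## 2 Related Work

**Risk-neutral RL.** For linear MDPs [8] with a generative model, optimal experimental design removes the dependence on the number of states [9]. Kitamura et al. [10] use a variance-weighted design to attain the rate $d^2H^3/\varepsilon^2$, matching the lower bound in [11]. Our known-reward algorithm follows their principle of adapting the design to the noise.

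Reward-free RL was formulated in [12]. It has polynomial complexity in linear MDPs, although it can be exponentially hard when only $Q^*$ is linear [13]. Wagenmaker et al. [14] showed that in episodic linear MDPs it has the same optimal dependence on $d$ as reward-aware learning. Our separation holds under the full linear MDP assumption and with a simulator.

**Risk-sensitive RL.** The closest works are [1, 2]. Other tabular results cover optimized certainty equivalents [3], finite-horizon entropic policy identification [4], offline data [5], recursive CVaR [6], and reward-free exploration for static CVaR [15]. Fei et al. [7] prove regret bounds for episodic ERM with function approximation. To our knowledge, the exponent $3/2$ and the dependence of the exponent on the sign of $\beta$ are new.

**Techniques.** For a single distribution, relative approximation down to probability $p$ costs order $1/p$ [16]. Our estimator uses inverse-covariance weighting as in linear bandits [17], with a separate matrix for each next state. It selects queries by exponential weights, as in on-demand sampling [18]. We also use the monotone value iteration of [19]. The lower bounds combine the rare transition of [1], nearly orthogonal features as in [20], and Assouad's method.

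## 3 Background

**Notations.** We write $\|\cdot\|$ for the max-norm, $|\cdot|$ for the Euclidean norm, and $G^+$ for the pseudoinverse. The letters $c,C$ denote positive universal constants. Throughout, $H=1/(1-\gamma)$ and $b=|\beta|H$.

### 3.1 Discounted MDPs with Entropic Risk

The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large, and $Z=\mathcal S\times\mathcal A$. Pair $z$ has reward $R(z)\in[0,1]$ and next-state law $P_z$. Let $P_zf=\sum_sP_z(s)f(s)$ and
$$\rho_z(V)=-\beta^{-1}\log P_ze^{-\beta V}.$$
The agent is risk-averse if $\beta>0$ and risk-seeking if $\beta<0$. With $V_Q(s)=\max_aQ(s,a)$, define
$$(\mathcal TQ)(z)=R(z)+\gamma\rho_z(V_Q),\qquad(\mathcal T^\pi Q)(z)=R(z)+\gamma\rho_z\big(Q(\cdot,\pi(\cdot))\big)$$
for policies $\pi:\mathcal S\to\mathcal A$. These operators are monotone $\gamma$-contractions. Their fixed points $Q^*,Q^\pi\in[0,H]^Z$ are the recursive ERM values [1, Lemma 1 and Appendix B]. We set $V^*=V_{Q^*}$ and $V^\pi(s)=Q^\pi(s,\pi(s))$.

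Let $v_0=0$ if $\beta>0$ and $v_0=H$ if $\beta<0$. For $V\in[0,H]^{\mathcal S}$,
$$f_V:=e^{-\beta(V-v_0)}\in[e^{-b},1]^{\mathcal S},\qquad\rho_z(V)=v_0-\beta^{-1}\log P_zf_V.\tag{1}$$

### 3.2 Linear MDPs

We assume $P_z(s)=\phi(z)^\top\mu(s)$, where $\phi:Z\to\mathbb R^d$ is known and $\mu:\mathcal S\to\mathbb R^d$ is unknown. Rewards have the form $R=\phi^\top\vartheta$, with $\vartheta$ in $\Theta=\{\vartheta:0\le\phi^\top\vartheta\le1\}$.

We use the Kiefer–Wolfowitz theorem [21]. For finitely many vectors $x_q$ spanning a space of dimension $k$, there is a distribution whose matrix $G=\mathbb E\,x_qx_q^\top$ has that space as its range and satisfies $x_q^\top G^+x_q\le k$ for all $q$. We call it an *optimal design*.

In the upper bounds we restrict to the span of the features and change coordinates, so that an optimal design $\nu$ on $Z$ satisfies
$$\mathbb E_{z\sim\nu}\,\phi(z)\phi(z)^\top=I,\qquad|\phi(z)|^2\le d.\tag{2}$$
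Then $\|\phi^\top w\|\le1$ implies $|w|\le1$. This applies to every $\vartheta\in\Theta$. It also applies to $w_f=\sum_s\mu(s)f(s)$ for $f\in[0,1]^{\mathcal S}$, since $P_zf=\phi(z)^\top w_f$.

### 3.3 Learning Performance

An algorithm knows $\mathcal S,\mathcal A,\phi,\gamma,\beta$. It makes at most $T$ calls to a simulator, each returning an independent draw from $P_z$ for a chosen $z$. We distinguish three protocols.

- **Known reward.** The calls may depend on $R$ and on earlier answers.
- **Reward-free.** The calls may depend on earlier answers. The reward is revealed after the last call.
- **Non-adaptive.** All calls are chosen, possibly at random, before any answer is seen.

**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-value-correct* if its output satisfies $\|\widehat Q-Q^*\|\le\varepsilon$ with probability at least $1-\delta$, for every linear MDP with features $\phi$. It is *$(\varepsilon,\delta)$-policy-correct* if the same holds for $\|V^{\widehat\pi}-V^*\|\le\varepsilon$.

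## 4 Reward-Free Learning by Relative Estimation

By (1), estimating $P_zf_V$ within a factor $e^{\pm\eta}$ gives $\rho_z(V)$ within $\eta/|\beta|$. The difficulty is to do this for many functions at once when the expectations are small.

A *query* is a pair $q=(z,f)$ with $f\in[0,1]^{\mathcal S}$. Its answer is $u_q=P_zf$. A set of queries is *$\tau$-rare* if all its answers are at most $\tau$. Put $h_q(s)=f(s)\phi(z)$, so that $u_q=\sum_s\mu(s)^\top h_q(s)$.

**Algorithm 1 (Estimation of rare queries).** The inputs are a finite set $\mathcal K$ of queries, $\tau\in(0,1]$ and $N$. Set $\lambda=\sqrt\tau$ and $B=2d/\lambda$. For $t=1,\dots,N$:

1. Let $\omega_t$ be the distribution on $\mathcal K$ with $\omega_t(q)\propto\exp\big(B^{-2}\sum_{r<t}X_{q,r}^2\big)$. Define
$$\Sigma_t(s)=\lambda I+\sum_q\omega_t(q)h_q(s)h_q(s)^\top.$$
2. Draw $q'=(z',f')\sim\omega_t$ and $s'\sim P_{z'}$. Draw $z''\sim\nu$ and $s''\sim P_{z''}$.
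3. For every $q\in\mathcal K$, set
$$X_{q,t}=f'(s')\,h_{q'}(s')^\top\Sigma_t(s')^{-1}h_q(s')+\lambda\,\phi(z'')^\top\Sigma_t(s'')^{-1}h_q(s'').$$

Return $\widehat u_q=N^{-1}\sum_tX_{q,t}$.

The first term of $X_{q,t}$ expresses $q$ through the other rare queries, separately at each next state. Its noise is damped by the factor $f'(s')$, whose mean is at most $\tau$. The second term estimates the remainder from generic samples.

**Algorithm 2 (Reward-free learning).** The input is a finite class $\mathcal G\subset[0,H]^Z$, constructed in Section 6.2 without reference to the reward.

1. Compute estimates $\widehat\rho_z(V_Q)$ for all $z\in Z$ and $Q\in\mathcal G$, using (1) and Proposition 1 below.
2. Given $R$, return a minimizer $\widehat Q$ of $\|Q-R-\gamma\widehat\rho(V_Q)\|$ over $\mathcal G$, and a greedy policy $\widehat\pi$ for $\widehat Q$.

## 5 Sample Complexity Analysis

### 5.1 Relative Estimation

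Call a family $\mathcal F$ of positive functions *$(k,K)$-linear* if there are known $\psi:\mathcal S\to\mathbb R^k$ and $v_f\in\mathbb R^k$ such that $\ell_f:=\psi^\top v_f$ satisfies $\ell_f\le f\le K\ell_f$ for every $f\in\mathcal F$.

**Proposition 1.** Let $p,\eta\in(0,1]$ and $\delta\in(0,1)$. Let $\mathcal F\subset[p,1]^{\mathcal S}$ be finite, and put $\iota=\log(|\mathcal F|/\delta)+d\log(2d/(\eta p))$. One can compute estimates $\widehat P_zf\in[p,1]$ such that, with probability at least $1-\delta$,
$$|\log\widehat P_zf-\log P_zf|\le\eta\qquad\text{for all }z\in Z,\ f\in\mathcal F,$$
using any of the following budgets:

- (a) $Cd\iota\,\eta^{-2}p^{-3/2}$ adaptive calls;
- (b) $CdkK^2\iota\,\eta^{-2}p^{-1}$ adaptive calls, if $\mathcal F$ is $(k,K)$-linear;
- (c) $Cd\iota\,\eta^{-2}p^{-2}$ non-adaptive calls.

### 5.2 Sample Complexity Upper Bounds

Assume $b\ge1$, $0<\varepsilon\le1/|\beta|$ and $\delta\in(0,1)$. Let
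$$\Lambda=\log\frac{dHe^b}{|\beta|\varepsilon\delta},\qquad U=\frac{d^2H^2\Lambda}{\beta^2\varepsilon^2}.$$

**Theorem 1 (Reward-free learning).** Algorithm 2 is $(\varepsilon,\delta)$-value-correct and $(\varepsilon,\delta)$-policy-correct with
$$T\le C\,U\,e^{3b/2}.$$
If $\beta<0$, it can instead be run with $T\le Cd^3e^{4|\beta|}Ue^b$. In both cases the guarantees hold for all linear rewards simultaneously, on one event of probability at least $1-\delta$.

**Theorem 2 (Known reward and non-adaptive sampling).** Value- and policy-correctness can be achieved with $T\le CH\Lambda Ue^b$ when the reward is known. They can be achieved non-adaptively, for all linear rewards simultaneously, with $T\le CUe^{2b}$.

**Remark 1.** These distinctions do not appear in the tabular exponent. By Bernstein's inequality, $O\big(|\mathcal S|\log(2|Z|/\delta)/(\eta^2p)\big)$ samples per pair give $|\widehat P_z(s)-P_z(s)|\le\eta(P_z(s)+p/|\mathcal S|)$ for all $z,s$. This yields relative error $2\eta$ for every $f\in[p,1]^{\mathcal S}$.

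## 6 Proofs: Sample Complexity Upper Bounds

### 6.1 Proof of Proposition 1

**Lemma 1.** Suppose $\mathcal K$ is $\tau$-rare. In step $t$ of Algorithm 1, conditionally on the past,
$$\mathbb EX_{q,t}=u_q,\qquad|X_{q,t}|\le B,\qquad\sum_q\omega_t(q)\,\mathbb EX_{q,t}^2\le4d\sqrt\tau.$$

*Proof.* Drop the index $t$. Since $P_{z'}(s)f'(s)=\mu(s)^\top h_{q'}(s)$, the first term of $X_q$ has mean
$$\sum_s\mu(s)^\top(\Sigma(s)-\lambda I)\Sigma(s)^{-1}h_q(s).$$
By (2), the second has mean $\lambda\sum_s\mu(s)^\top\Sigma(s)^{-1}h_q(s)$. The two means add up to $u_q$.

From $\Sigma(s)\succeq\lambda I$ and (2) we get $|X_q|\le d/\lambda+d\le B$.

For any state $s$ and any $x$ with $|x|^2\le d$,
$$\sum_q\omega(q)\big(x^\top\Sigma(s)^{-1}h_q(s)\big)^2=x^\top\Sigma(s)^{-1}(\Sigma(s)-\lambda I)\Sigma(s)^{-1}x\le d/\lambda.$$
Apply this with $x=h_{q'}(s')$ and with $x=\phi(z'')$. Rarity gives $\mathbb Ef'(s')^2\le\tau$. Therefore
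$$\sum_q\omega(q)\,\mathbb EX_q^2\le2\tau\frac d\lambda+2\lambda^2\frac d\lambda=4d\sqrt\tau.\qquad\blacksquare$$

Lemma 1 controls only an average over queries. The exponential weights turn this into a bound for every query. In the next two lemmas, $\alpha\in(0,1]$ and $\iota_0=\log(4|\mathcal K|/\delta)$.

**Lemma 2.** Suppose $\mathcal K$ is $\tau$-rare and $N\ge48d\iota_0\alpha^{-2}\tau^{-3/2}$. With probability at least $1-\delta$, Algorithm 1 satisfies $|\widehat u_q-u_q|\le\alpha\tau$ for all $q\in\mathcal K$.

*Proof.* Let $v=4d\sqrt\tau$ and $W_t=\sum_q\exp\big(B^{-2}\sum_{r\le t}X_{q,r}^2\big)$. Since $e^x\le1+2x$ on $[0,1]$, Lemma 1 gives
$$\mathbb E[W_t\mid\text{past}]\le(1+2v/B^2)W_{t-1}.$$
Hence $\mathbb EW_N\le|\mathcal K|e^{2vN/B^2}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\max_q\sum_tX_{q,t}^2\le2vN+B^2\iota_0\le3vN.\tag{3}$$
The last step uses $N\ge d\iota_0\tau^{-3/2}$.

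Let $\xi=\alpha\sqrt\tau/(24d)$, so that $\xi B\le1/2$. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Thus, for either sign,
$$\mathbb E\big[e^{\pm\xi X_{q,t}-\xi^2X_{q,t}^2}\mid\text{past}\big]\le1\pm\xi u_q\le e^{\pm\xi u_q}.$$
It follows that $\exp\big(\pm\xi\sum_t(X_{q,t}-u_q)-\xi^2\sum_tX_{q,t}^2\big)$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$|\widehat u_q-u_q|\le\frac\xi N\sum_tX_{q,t}^2+\frac{\iota_0}{\xi N}\qquad\text{for all }q.$$
By (3) and the choice of $N$, each term is at most $\alpha\tau/2$. $\blacksquare$

**Lemma 3.** Suppose $\mathcal K$ is $\tau$-rare and its functions form a $(k,K)$-linear family. The accuracy and confidence of Lemma 2 can be achieved with $CdkK^2\iota_0\alpha^{-2}\tau^{-1}$ calls.

*Proof.* For $q=(z,f)$, let $x_q=\phi(z)\otimes v_f\in\mathbb R^{dk}$. Take an optimal design on these vectors, with matrix $G$. Draw $q'=(z',f')$ from it, draw $s'\sim P_{z'}$, and set
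$$Y_q=(x_q^\top G^+x_{q'})\,\ell_{f'}(s')\,\frac{f(s')}{\ell_f(s')}.$$
We have $P_{z'}(s)\ell_{f'}(s)=x_{q'}^\top(\mu(s)\otimes\psi(s))$, and $x_q$ lies in the range of $G$. Therefore
$$\mathbb EY_q=\sum_sx_q^\top(\mu(s)\otimes\psi(s))\frac{f(s)}{\ell_f(s)}=u_q.$$
Also $|Y_q|\le dkK$. Since $P_{z'}\ell_{f'}^2\le P_{z'}f'\le\tau$,
$$\mathbb EY_q^2\le K^2\tau\,x_q^\top G^+x_q\le dkK^2\tau.$$
Average $N$ independent copies. By Bernstein's inequality, with probability at least $1-\delta$ all errors are at most
$$C\Big(\sqrt{dkK^2\tau\iota_0/N}+dkK\iota_0/N\Big).$$
The stated budget makes this at most $\alpha\tau$. $\blacksquare$

*Proof of Proposition 1.* Put $\alpha=\eta/9$. Choose a maximal set $Z_0\subset Z$ whose features are $\alpha p$-separated. By a volume bound, $|Z_0|\le(1+2\sqrt d/(\alpha p))^d$.

Since $|w_f|\le1$, every $z$ has a representative $z_0\in Z_0$ with $|P_zf-P_{z_0}f|\le\alpha p$ for all $f\in\mathcal F$. Both expectations are at least $p$, so their logarithms differ by at most $\alpha$. It therefore suffices to answer $\mathcal K_0=Z_0\times\mathcal F$ with logarithmic error $8\alpha$. Clipping the estimates to $[p,1]$ can only reduce the error.

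For (a) and (b), proceed through the levels $\tau_l=2^{-l}\ge p$, starting at $l=0$. At level $l$, estimate the queries in $\mathcal K_l$ within $\alpha\tau_l$, using Lemma 2 or Lemma 3 with failure probability $\delta/(1+\log_2(1/p))$. The queries with $\widehat u_q\le\tau_l/4$ form $\mathcal K_{l+1}$. All others keep their current estimate.

The set $\mathcal K_0$ is $1$-rare. If level $l$ succeeds, every query in $\mathcal K_{l+1}$ has $u_q\le(1/4+\alpha)\tau_l\le\tau_{l+1}$, so the next level receives a valid input. No query survives the last level, because $u_q\ge p$. A query that stops at level $l$ has $|u_q/\widehat u_q-1|\le4\alpha<1/2$, hence logarithmic error at most $8\alpha$. At every level $\iota_0=O(\iota)$, and the budgets form a geometric series. This proves (a) and (b).

For (c), draw $z''\sim\nu$ and $s''\sim P_{z''}$. By (2), the variable $\phi(z)^\top\phi(z'')f(s'')$ has mean $P_zf$, absolute value at most $d$, and second moment at most $d$. Bernstein's inequality gives error at most $\alpha p$ on all of $\mathcal K_0$ within the stated budget. $\blacksquare$

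### 6.2 Proof of Theorem 1

Set $\zeta=\varepsilon/(8H)$, $\eta=|\beta|\zeta$ and $p=e^{-b}$.

**Lemma 4.** Suppose $|\widehat\rho_z(V_Q)-\rho_z(V_Q)|\le\zeta$ for all $z$ and all $Q\in\mathcal G$. Let $R$ be a reward whose $Q^*$ is within $\zeta$ of some member of $\mathcal G$. Then Algorithm 2 satisfies $\|\widehat Q-Q^*\|\le\varepsilon/2$ and $\|V^{\widehat\pi}-V^*\|\le\varepsilon$.

*Proof.* The member close to $Q^*$ has Bellman residual at most $2\zeta$, and thus estimated residual at most $3\zeta$. Hence $\|\widehat Q-\mathcal T\widehat Q\|\le4\zeta$. Since $\mathcal T\widehat Q=\mathcal T^{\widehat\pi}\widehat Q$, contraction places $\widehat Q$ within $4H\zeta=\varepsilon/2$ of both $Q^*$ and $Q^{\widehat\pi}$. So $V_{\widehat Q}$ is within $\varepsilon/2$ of both $V^*$ and $V^{\widehat\pi}$. $\blacksquare$

**The class $\mathcal G$.** Let $\mathcal W=\{w:p\le\phi^\top w\le1\}$. For $\vartheta\in\Theta$ and $w\in\mathcal W$, define
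$$y_w=v_0-\beta^{-1}\log(\phi^\top w),\qquad Q_{\vartheta,w}=\phi^\top\vartheta+\gamma y_w.$$
Both functions take values in $[0,H]$. By (1), the optimal $Q$-function for the reward $\phi^\top\vartheta$ is $Q_{\vartheta,w}$ with $w=w_{f_{V^*}}$. Moreover,
$$\|Q_{\vartheta,w}-Q_{\vartheta',w'}\|\le\sqrt d\,|\vartheta-\vartheta'|+\frac{\sqrt d}{|\beta|p}|w-w'|.$$

Take a $\zeta/(2\sqrt d)$-net inside $\Theta$ and an $\eta p/(2\sqrt d)$-net inside $\mathcal W$. Let $\mathcal G$ consist of the corresponding functions $Q_{\vartheta,w}$. It approximates the $Q^*$ of every linear reward within $\zeta$. Both parameter sets lie in the unit ball, so $\log|\mathcal G|=O(d\Lambda)$.

Apply Proposition 1(a) to $\mathcal F=\{f_{V_Q}:Q\in\mathcal G\}$. Here $d\iota\eta^{-2}=O(U)$. Equation (1) and Lemma 4 give the first bound of the theorem.

**The case $\beta<0$.** We show that $\mathcal F$ is $(d,de^{2|\beta|})$-linear. The second bound then follows from Proposition 1(b).

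Let $Q=Q_{\vartheta,w}$. The difference $Q-y_w=\phi^\top\vartheta-(1-\gamma)y_w$ lies in $[-1,1]$, and $e^{|\beta|(y_w-H)}=\phi^\top w$. Consequently
$$e^{-|\beta|}\max_a\phi(s,a)^\top w\le f_{V_Q}(s)\le e^{|\beta|}\max_a\phi(s,a)^\top w.\tag{4}$$

For each $s$, take an optimal design $\nu_s$ on $\{\phi(s,a)\}_a$, with matrix $G_s$. Put $\psi(s)=\mathbb E_{a\sim\nu_s}\phi(s,a)$. Because $\phi^\top w\ge0$, every action $a$ satisfies
$$\phi(s,a)^\top w=\mathbb E_{a'\sim\nu_s}\Big[\big(\phi(s,a)^\top G_s^+\phi(s,a')\big)\,\phi(s,a')^\top w\Big]\le d\,\psi(s)^\top w.$$
The maximum in (4) is also at least the average $\psi(s)^\top w$. Thus $\ell=e^{-|\beta|}\psi^\top w$ satisfies $\ell\le f_{V_Q}\le de^{2|\beta|}\ell$. $\blacksquare$

**Remark 2.** For $\beta>0$, the maximum in (4) becomes a minimum. A maximum of nonnegative linear functions is within a factor $d$ of a linear function, while a minimum need not be. This is why the two signs differ.

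### 6.3 Proof of Theorem 2

The non-adaptive bound follows from Section 6.2 with Proposition 1(c).

For a known reward, start from $V_0=0$ and any policy $\pi_0$. Let $J=\lceil H\log(4H/\varepsilon)\rceil=O(H\Lambda)$. At each step $t=0,\dots,J$, apply Proposition 1(b) to the $(1,1)$-linear family $\{f_{V_t}\}$, with fresh samples and failure probability $\delta/(J+1)$. Each step costs $O(Ue^b)$ calls and estimates $\rho(V_t)$ within $\zeta$. Set
$$Q_t=R+\gamma(\widehat\rho(V_t)-\zeta),\qquad V_{t+1}=\max\{V_t,V_{Q_t}\}.$$
Let $\pi_{t+1}$ be greedy for $Q_t$ at states where the value increased, and equal to $\pi_t$ elsewhere. All $V_t$ lie in $[0,H]^{\mathcal S}$.

Suppose all steps succeed. Then $Q_t\le R+\gamma\rho(V_t)$, and $V_t$ is nondecreasing in $t$. By induction,
$$V_t(s)\le R(s,\pi_t(s))+\gamma\rho_{s,\pi_t(s)}(V_t)\qquad\text{for all }s.$$
Iterating this inequality gives $V_t\le V^{\pi_t}\le V^*$.

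We also have $Q_t\ge R+\gamma\rho(V_t)-2\zeta$, so $\|V^*-V_{t+1}\|\le\gamma\|V^*-V_t\|+2\zeta$. Hence
$$\|V^*-V_J\|\le\gamma^JH+2H\zeta\le\varepsilon/2.$$
Therefore $\pi_J$ is $\varepsilon$-optimal, and $\|Q_J-Q^*\|\le\varepsilon/2+2\zeta\le\varepsilon$. $\blacksquare$

## 7 Sample Complexity Lower Bounds

Assume $\gamma\ge1/2$, $b\ge5$, $d\ge70b$, $0<\varepsilon\le1/(200|\beta|)$ and $\delta\le1/4$. Each statement below asserts that there is a feature map of dimension at most $d$ on which the bound holds. It applies to every $(\varepsilon,\delta)$-value-correct algorithm and every $(\varepsilon,\delta)$-policy-correct algorithm.

**Theorem 3 (Lower bound for reward-free learning).** If $\beta>0$, reward-free learning requires
$$T\ge c\,\frac{d^2e^{3b/2}}{\beta^2\varepsilon^2}.$$
More generally, for every $L\ge1$ there is a list of at most $L$ rewards, known in advance, for which reward-free learning requires
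$$T\ge c\min\{L,e^{b/2}\}\,\frac{d^2e^b}{\beta^2\varepsilon^2}.$$

**Theorem 4 (Lower bounds for a known reward).** For either sign of $\beta$, learning with a known reward requires $T\ge cd^2e^b/(\beta^2\varepsilon^2)$. A non-adaptive algorithm requires $T\ge cd^2e^{2b}/(\beta^2\varepsilon^2)$, even if it knows the reward.

Fix $\beta,\varepsilon,\delta$ and let $\gamma\to1$ with $70b\le d=e^{o(b)}$. By Theorems 1–4, the minimax budget $T^*$ has $b^{-1}\log T^*$ converging to the last column of Table 1.

**Proof sketch.** Appendix A contains the full proofs. Let $p=e^{-b}$. We construct $n$ rewards, each of which turns a different state $t_i$ into a disaster. That state has probability about $p$ from one decision state $s_i$, and about $1/n$ from all the others. Detecting a change of order $p$ by sampling every $s_i$ costs $n/p$. Detecting it from the other states costs $1/(np^2)$. At $n=p^{-1/2}$, both costs equal $p^{-3/2}$.

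**Remark 3.** Up to factors polynomial in $H$ and $\Lambda$, the bounds also determine the benefit of sharing data between $L$ risk-averse tasks. For $L\le e^{b/2}$, learning each task separately is worst-case optimal. Beyond that point, further tasks add no cost.

## 8 General Risk-Averse Criteria

Let $\rho$ be a real functional on finitely supported laws, with $\rho(0)=0$ and $\rho(X+x)=\rho(X)+x$ for constants $x$. We call it *risk-averse* if it respects second-order stochastic dominance. In terms of quantile functions,
$$\int_0^tF_Y^{-1}\ge\int_0^tF_X^{-1}\ \text{ for all }t\in[0,1]\quad\Longrightarrow\quad\rho(Y)\ge\rho(X).$$
This class contains all optimized certainty equivalents. More generally, it contains the negatives of normalized law-invariant convex risk measures [22, Section 4.5].

Let $\rho_z(V)$ be $\rho$ applied to the law of $V(s')$ under $P_z$. The operators in Section 3.1 remain monotone contractions, and their fixed points define the values.

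For a distribution function $F$ on $[0,H]$, let $F_p=p+(1-p)F$. This is the law obtained by replacing the outcome with zero with probability $p$. The largest possible effect of such a disaster is
$$\Gamma(p)=\sup_F\,[\rho(F)-\rho(F_p)].$$

**Theorem 5.** Let $\rho$ be risk-averse, $\gamma\ge1/2$, $\varepsilon\in(0,1]$, $p\in(0,1/16]$ and $\delta\in(0,1/4]$. Let $\chi=1$, $3/2$ and $2$ for the known-reward, reward-free and non-adaptive protocols, respectively. The following hold for value and policy learning.

- (a) If $\Gamma(p)\le\varepsilon/(40H)$, then $\mathrm{poly}\big(d,H,\frac1\varepsilon,\log\frac1{p\delta}\big)\,p^{-\chi}$ calls suffice.
- (b) If $\Gamma(p)>5\varepsilon$ and $d\ge C(H/\varepsilon)\log(1/p)$, then some feature map requires $cp^{-\chi}$ calls.

The proof is in Appendix B. The two conditions use accuracies that differ by a factor of order $H$, so how closely the bounds match depends on the growth of $\Gamma$.

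CVaR at level $\sigma$ equals $\sigma^{-1}\int_0^H(\sigma-F(x))_+\,dx$, which gives $\Gamma(p)=H\min\{1,p/\sigma\}$. For small $\varepsilon$ and large enough $d$, its three complexities are therefore $\sigma^{-1}$, $\sigma^{-3/2}$ and $\sigma^{-2}$, up to logarithms and polynomials in $d,H,1/\varepsilon$. The first rate agrees in $\sigma$ with the tabular lower bound of [6]. It is smaller than the $\sigma^{-2}$ dependence reported in [3], on which our proof does not rely.

## 9 Concluding Remarks

The tabular exponent of recursive ERM extends to linear MDPs when the learner samples adaptively for a known reward. For a risk-averse agent, withholding the reward raises the exponent to $3/2$, and removing adaptivity raises it to $2$.

Several questions remain. Our reward-free algorithm enumerates a class of size exponential in $d$, and we do not know whether an efficient algorithm attains the same rate. The powers of $H$ in Table 1 are not matched, nor is the factor $d^3e^{4|\beta|}$ in the risk-seeking case. The lower bounds use exponentially many actions and $d\ge70b$, so the exponents in fixed dimension are also open.

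## Appendix A: Proofs of Lower Bounds

Set
$$p=e^{-b},\qquad\Delta=200|\beta|\varepsilon p\le p,\qquad m=\lfloor(d-2)/4\rfloor\ge d/5.$$
The action set is $\{\pm1\}^m$. Let $D(a,a')=(1-a^\top a'/m)/2$ be the normalized Hamming distance. It is affine in each argument.

If $m\ge16\log n$, there exist $x_1,\dots,x_n\in\{\pm1\}^m$ with $D(x_i,x_j)\ge1/4$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent uniform vectors fail with probability at most $\binom n2e^{-m/8}<1$. Our assumptions allow every $n\le\lceil e^b\rceil$.

Let $g(x)=|\beta|^{-1}\log(1+x(e^b-1))$. For $\beta>0$, a payoff equal to $0$ with probability $x$ and to $H$ otherwise has ERM value $H-g(x)$. For $\beta<0$, a payoff equal to $H$ with probability $x$ and to $0$ otherwise has value $g(x)$. On $[0,2p]$ we have $g'\ge e^b/(4|\beta|)$. Consequently,
$$x,x'\in[p,p+\Delta],\quad|x-x'|\ge\Delta/8\quad\Longrightarrow\quad\gamma|g(x)-g(x')|>2\varepsilon.\tag{5}$$

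An $\varepsilon$-optimal policy selects at each state an action whose $Q^*$-value is within $2\varepsilon$ of the best. So does a greedy policy for an $\varepsilon$-accurate $Q$-function. This is the only consequence of correctness that we use.

### A.1 Proof of Theorem 3

**Construction.** Let $n=\min\{L,\lfloor e^{b/2}\rfloor\}$. There are decision states $s_1,\dots,s_n$, intermediate states $t_1,\dots,t_n$, and absorbing states $y_0$ and $y_{l,\pm1}$ for $l\le m$. The unknown parameter is $\theta=(\theta_1,\dots,\theta_n)$, with $\theta_i\in\{\pm1\}^m$. Set
$$P(t_i\mid s_j,a)=p+\Delta D(a,\theta_i)+\frac{D(x_i,x_j)}{4n}.\tag{6}$$
These probabilities sum over $i$ to at most $2np+1/4\le1/2$. The remaining mass goes to $y_0$.

At $t_j$, an action selects a coordinate $l$ through a fixed surjection from $\mathcal A$ onto $\{1,\dots,m\}$. The process then moves to $y_{l,x_{j,l}}$.

The pair $(s_j,a)$ has feature $(1,x_j,a)$ in a first block of $2m+1$ coordinates. Every other pair moves deterministically to an absorbing state $y$. Its feature is the unit vector indexed by $y$ in a second block of $2m+1$ coordinates. Since (6) is affine in $(x_j,a)$, this is a linear MDP of dimension $4m+2\le d$. The features do not depend on $\theta$.

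**Rewards.** Let $R^i$ vanish at the decision states. At every other pair, let it be $0$ if the destination is $y_{l,x_{i,l}}$ for some $l$, and $1$ otherwise. This reward is linear in the features.

Under $R^i$ we have $V^*(y_0)=H$ and $V^*(t_i)=0$. For $j\ne i$ we have $V^*(t_j)=H$, because the agent can select a coordinate where $x_j$ and $x_i$ differ. Hence
$$Q^*(s_i,a)=\gamma\big[H-g(p+\Delta D(a,\theta_i))\big].$$
Let $\widehat a_i$ be the action selected at $s_i$ when the algorithm is given $R^i$. By (5), $D(\widehat a_i,\theta_i)<1/8$ with probability at least $3/4$. Thus
$$\mathbb E_\theta D(\widehat a_i,\theta_i)\le3/8\qquad\text{for all }i,\theta.\tag{7}$$

**Information required.** Let $\mathbb P_\theta$ be the law of the sampling transcript and the algorithm's internal randomness. It does not depend on the reward. Let $\theta^{il}$ be $\theta$ with the bit $\theta_{i,l}$ flipped. Then
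$$\mathbb P_\theta(\widehat a_{i,l}\ne\theta_{i,l})+\mathbb P_{\theta^{il}}(\widehat a_{i,l}=\theta_{i,l})\ge1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{il}}).$$
Average uniformly over $\theta,i,l$. By (7), the average total variation is at least $1/4$. Pinsker's and Jensen's inequalities give
$$\operatorname*{avg}_{\theta,i,l}\ \mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{il}})\ge1/8.\tag{8}$$

**Information available.** At a decision state, the flip moves mass $\Delta/m$ between $t_i$ and $y_0$. It changes nothing elsewhere. In every model, $y_0$ has probability at least $1/2$. The state $t_i$ has probability at least $p$ from $s_i$, and at least $1/(16n)$ from the other decision states.

Use $\mathrm{KL}(P\|P')\le\sum_s(P(s)-P'(s))^2/P'(s)$. A call at $s_i$ contributes at most $(\Delta/m)^2(1/p+2)$, and any other call at most $(\Delta/m)^2(16n+2)$. If $N_i$ counts the calls at $s_i$, the chain rule yields
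$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{il}})\le\frac{\Delta^2}{m^2}\Big(18nT+\frac{\mathbb E_\theta N_i}p\Big).$$
Since $\sum_iN_i\le T$ and $n^2p\le1$, inequality (8) implies
$$\frac18\le\frac{T\Delta^2}{m^2}\Big(18n+\frac1{np}\Big)\le\frac{19T\Delta^2}{m^2np}.$$
Thus $T\ge m^2np/(152\Delta^2)\ge cn\,d^2e^b/(\beta^2\varepsilon^2)$. This is the bound for a list. Taking $L\ge e^{b/2}$ gives the first claim. $\blacksquare$

### A.2 Proof of Theorem 4

Use decision states $s_1,\dots,s_n$ and two absorbing states $y_0,y_1$, with features as above. The unknowns are an index $i$ and one vector $\theta\in\{\pm1\}^m$. Set
$$P(y_1\mid s_j,a)=p+\Delta D(a,\theta)+D(x_i,x_j)/4,\tag{9}$$
and send the remaining mass, which is at least $1/2$, to $y_0$. The reward is $1$ at $y_0$ if $\beta>0$ and at $y_1$ if $\beta<0$. It is zero elsewhere.

The optimal action at $s_i$ is $\theta$ if $\beta>0$ and $-\theta$ if $\beta<0$. By (5), the selected action, with its sign reversed when $\beta<0$, satisfies (7). Hence (8) holds for each fixed $i$, with the average taken over $\theta$ and $l$.

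From $s_j$ with $j\ne i$, the state $y_1$ has probability at least $1/16$. The divergence for one flipped bit is therefore at most
$$\frac{\Delta^2}{m^2}\Big(18T+\frac{\mathbb E_\theta N_i}p\Big).$$

For an arbitrary algorithm take $n=1$. This gives $T\ge m^2p/(152\Delta^2)$, the first claim.

For a non-adaptive algorithm take $n=\lceil1/p\rceil$. The expected counts do not depend on the unknowns, so we can choose $i$ with $\mathbb EN_i\le Tp$. This gives $T\ge m^2/(152\Delta^2)$, the second claim. $\blacksquare$

## Appendix B: Proof of Theorem 5

**Lemma 5.** Let $F,G$ be finitely supported laws on $[0,H]$ and let $\eta\ge0$. If $G_p\le e^\eta F_p$ on $[0,H]$, then $\rho(G)\ge\rho(F)-\Gamma(p)-\eta H$.

*Proof.* Since $G\le G_p\le e^\eta F_p$, we have $G^{-1}(t)\ge F_p^{-1}(e^{-\eta}t)$. All quantiles lie in $[0,H]$, so
$$\int_0^tG^{-1}\ge e^\eta\int_0^{e^{-\eta}t}F_p^{-1}\ge\int_0^tF_p^{-1}-\eta Ht.$$
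Thus $G$, shifted up by $\eta H$, dominates $F_p$ in second order. It follows that $\rho(G)+\eta H\ge\rho(F_p)\ge\rho(F)-\Gamma(p)$. $\blacksquare$

### B.1 Upper Bounds

Let $\zeta=\varepsilon/(8H)$, $\kappa=\zeta/5$ and $\eta=\kappa/H$. By assumption $\Gamma(p)\le\kappa$. For $V\in[0,H]^{\mathcal S}$ and integers $0\le j\le H/\kappa$, put
$$f_{V,j}=p+(1-p)\mathbf 1\{V<(j+1)\kappa\}.$$
Then $P_zf_{V,j}=F_p(j\kappa)$, where $F$ is the law of $V(s')$ rounded down to a multiple of $\kappa$.

For a vector $y=(y_j)$, choose a law $G$ on the grid $\{j\kappa\}$ such that $e^{-\eta}y_j\le G_p(j\kappa)\le e^\eta y_j$ for all $j$. Set $\Phi(y)=\rho(G)$, or $\Phi(y)=0$ if no such law exists.

Suppose each $y_j$ is within a factor $e^{\pm\eta}$ of $P_zf_{V,j}$. Then $F$ is feasible, and the chosen $G_p$ is within a factor $e^{\pm2\eta}$ of $F_p$. Applying Lemma 5 in both directions and adding the rounding error gives
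$$|\Phi(y)-\rho_z(V)|\le\Gamma(p)+2\eta H+\kappa\le4\kappa.\tag{10}$$

For a known reward, run the iteration of Section 6.3. Estimate each $P_zf_{V_t,j}$ by Proposition 1(b), splitting $\delta$ over $t$ and $j$, and apply $\Phi$. By (10), the same analysis holds.

For the other protocols, let $\mathcal G$ consist of the functions
$$z\mapsto\phi(z)^\top\vartheta+\gamma\,\Phi\big((\phi(z)^\top w_j)_j\big).$$
Here $\vartheta$ ranges over a $\kappa/\sqrt d$-net inside $\Theta$, and each $w_j$ over an $\eta p/(2\sqrt d)$-net of the unit ball.

For any reward, choose $w_j$ nearest to $w_{f_{V^*,j}}$. Then $\phi(z)^\top w_j$ is within a factor $e^{\pm\eta}$ of $P_zf_{V^*,j}$. By (10), $\mathcal G$ therefore approximates every $Q^*$ within $5\kappa=\zeta$. Also, $\log|\mathcal G|$ is polynomial in $d,H,1/\varepsilon$ and $\log(1/p)$.

Apply Proposition 1(a) or (c) to the family of all $f_{V_Q,j}$ with $Q\in\mathcal G$. Inequality (10) and Lemma 4 complete the proof. $\blacksquare$

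### B.2 Lower Bounds

Choose $F$ with $\rho(F)-\rho(F_p)>5\varepsilon$, and round it down to multiples of $\varepsilon$. This lowers $\rho(F)$ by at most $\varepsilon$ and does not raise $\rho(F_p)$. So we may assume that $F$ has at most $1+H/\varepsilon$ atoms and that
$$\gamma[\rho(F)-\rho(F_p)]>2\varepsilon.$$

Take $m=\max\{1,\lceil16\log n\rceil\}$ and modify the constructions of Appendix A in two ways.

1. Make one copy of every non-decision state for each atom $v$ of $F$, and multiply the rewards in that copy by $v/H$. A transition from a decision state draws its copy independently from $F$. Later transitions stay in that copy.
2. In (6) and (9), delete the terms $p+\Delta D(a,\cdot)$. Call the resulting model $M_0$. Given $i$, form $M_\pm$ by moving additional mass $p$ from $y_0$ to the disaster state, at every decision state, whenever $a_1=\pm1$. The disaster state is $t_i$ in (6) and $y_1$ in (9).

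Use the rewards from the case $\beta>0$. These models are linear, of dimension $O(mH/\varepsilon)$.

In $M_\pm$, the next optimal value at $s_i$ has law $F_p$ if $a_1=\pm1$, and law $F$ otherwise. A correct algorithm therefore selects $a_1=\mp1$ with probability at least $3/4$. So the transcript laws under $M_+$ and $M_-$ are at total variation at least $1/2$. One of them is at distance at least $1/4$ from the law under $M_0$, and Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\ge1/8$ for that sign.

For reward-free learning use (6), and choose $i$ with $\mathbb E_0N_i\le T/n$. The divergence bound of Appendix A gives
$$1/8\le T(18np^2+p/n).$$
Taking $n=\lfloor p^{-1/2}\rfloor$ yields $T\ge cp^{-3/2}$.

For the other protocols use (9), which gives $1/8\le18Tp^2+p\,\mathbb E_0N_i$. Taking $n=1$ yields $T\ge c/p$. For a non-adaptive algorithm, take $n=\lceil1/p\rceil$ and the index $i$ with the smallest expected count. This yields $T\ge c/p^2$. $\blacksquare$
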